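# The Price of Robustness in Sequence Networked Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the RoseNets problem of Shi et al., one selects a sequence of $k$ elements of a directed acyclic graph, an adversary removes $\tau$ of them, and the payoff is a monotone submodular function of the surviving edges. We determine, up to constant factors, how much harder the adversary makes this problem when the maximum degree is unrestricted.

Let $d$ be the maximum density of a subgraph. For $k\ge24\tau$, a polynomial-time algorithm finds one sequence whose robust value is, for every $s\ge0$, within a factor $O(d+\tau/(s+1))$ of the optimum under $\tau+s$ removals. Unless NP = RP, the second term is optimal for every $s\le\tau$, even at in-degree three. For $k=\Omega(\tau^2)$, the term $d$ can be replaced by the factor of any non-robust algorithm, and time $2^{O(\tau)}$ eliminates the second term. Under the randomized Exponential Time Hypothesis, time $2^{o(\tau)}$ still loses $\Omega(\tau)$. Removal of edges, in contrast, costs only a constant factor in polynomial time.

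## 1 Introduction

Networked submodular functions describe items whose value comes from being chosen together and in the right order. The items are the vertices of a directed graph, and a sequence earns a submodular function of the edges that it induces (Tschiatschek et al. 2017; Mitrovic et al. 2018). The two ends of an edge are complements, so the objective is not even subadditive on the items.

Shi et al. (2023) introduced the robust version, RoseNets, in which $\tau$ selected elements are removed adversarially. They asked which conditions permit efficient approximation, how the guarantee depends on the parameters and the topology, and what happens when edges are removed instead. They stated a guarantee in terms of the maximum in-degree and out-degree. Section 4 shows that their algorithm does not meet it, even for $\tau=1$. Moreover, a bound that depends on both degrees says little about networks with popular items.

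The following example shows the difficulty that such items create. Take $\Theta(\tau)$ hubs, each with many light edges to private leaves, and wire the hubs into a gadget of very heavy edges. The adversary must spend its budget on a vertex cover of the gadget. Suppose that exactly one hub escapes this cover. The best sequence invests in the leaves of that hub. An algorithm that cannot find the cover seems forced to divide its budget among all the hubs.

We prove that this loss is unavoidable and that no network causes a larger one. Our contributions are the following.

1. We give a polynomial-time algorithm with approximation factor $O(d+\tau)$, where $d$ is at most the smaller of the maximum in-degree and out-degree. Against the optimum for $(1+\varepsilon)\tau$ removals, the same output has factor $O(d+1/\varepsilon)$.
2. For $k=\Omega(\tau^2)$, we reduce RoseNets to its non-robust version. Any factor $\alpha$ for the latter gives $O(\alpha+\tau)$ in polynomial time and $O(\alpha)$ in time $2^{O(\tau)}\cdot\mathrm{poly}$.
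3. We prove matching lower bounds for the whole trade-off and for the exponential running time.
4. We show that robustness against edge removal costs only a constant factor.

## 2 Related Works

Tschiatschek et al. (2017) and Mitrovic et al. (2018) obtained factor $O(\min\{d_{\rm in},d_{\rm out}\})$ without removals, on acyclic and general graphs respectively.

Robust maximization of submodular set functions goes back to Krause et al. (2008). Orlin et al. (2018) gave a constant factor for $\tau=o(\sqrt k)$, and Bogunovic et al. (2017) extended it to nearly linear $\tau$. Orlin et al. also gave a black-box reduction for independence systems, which multiplies the factor by $\tau+1$ and takes time about $n^{\tau+1}$. Sallam et al. (2020) treated sequences. All these robust results use diminishing returns on the elements, which fail here.

Closer in spirit is fault-tolerant Max-Cut (Censor-Hillel et al. 2021). For a constant number of faults, that work isolates heavy vertices and creates one objective for each way of removing them. Our exponential-time algorithm has the same outline. It also adapts two devices from multi-objective submodular maximization: preselecting elements of large marginal value, and multiplicative weights (Chekuri et al. 2010; Udwani 2018).

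Our polynomial-time algorithm builds a budgeted, polymatroidal version of the crown decomposition for vertex cover (Nemhauser and Trotter 1975; Chor et al. 2004). Our computational lower bound recovers a unique witness from short lists, in the spirit of Sivakumar (1999). Our oracle lower bound uses the hidden-set function of Goemans et al. (2009) and Svitkina and Fleischer (2011).

## 3 System Model and Problem Definition

Let $G=(V,E)$ be a directed graph on $n$ vertices that is acyclic apart from self-loops. Let $h:2^E\to\mathbb Z_{\ge0}$ be monotone and submodular, with $h(\emptyset)=0<h(E)$, and given by a value oracle. "Polynomial" means polynomial in $n$ and $\log h(E)$.

A sequence $\sigma$ of distinct vertices induces its self-loops and the edges $(u,v)$ for which $u$ precedes $v$. Its value is $h$ of these edges. A topological order induces every edge among the selected vertices, and it still does so after any removal. We therefore identify a set with its topologically sorted sequence. Write $E[S]$ for the edges with all endpoints in $S$, and put
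$$f(S)=h(E[S]),\qquad g_t(S)=\min_{|Z|\le t}f(S-Z),\qquad \mathrm{OPT}_t=\max_{|S|\le k}g_t(S).$$

**Definition 1.** Given $G$, $h$, $k$ and $\tau\ge1$, the RoseNets problem asks for a sequence $\sigma$ of at most $k$ elements maximizing $g_\tau(\sigma)$. A sequence has *factor $\gamma$ with slack $s$* if $\mathrm{OPT}_{\tau+s}\le\gamma\, g_\tau(\sigma)$. For a randomized algorithm we use $\mathbb E[g_\tau(\sigma)]$.

Slack $0$ is ordinary approximation. In the algorithms we may assume $k\le n$. The *density* of the network is
$$d=\max\Big\{1,\ \max_{S\ne\emptyset}\frac{|E[S]|}{|S|}\Big\}\le\min\{d_{\rm in},d_{\rm out}\}.$$

An *$\alpha$-solver* is a polynomial-time algorithm with factor $\alpha$ for the problem without removals, on every subgraph of $G$ and for every budget $k'\ge2$. For example, choosing $\lfloor k'/2\rfloor$ edges greedily is an $O(d)$-solver, because an optimal set induces at most $dk'$ edges.

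For disjoint vertex sets $R$ and $L$, let $E(R,L)$ be the edges between them in either direction. We write $h(B\mid K)=h(B\cup K)-h(K)$. For $x\in\mathbb R^E_{\ge0}$, the *mass* of $B\subseteq E$ is $x(B)=\sum_{e\in B}x_e$. The *load* $x[v]$ is the mass of the edges incident to $v$. The polymatroid of $h$ is
$$P=\{x\in\mathbb R^E_{\ge0}:\ x(B)\le h(B)\text{ for all }B\subseteq E\}.$$
Submodular functions can be minimized in polynomial time. Hence linear programs over $P$ with polynomially many further constraints can be solved in polynomial time (Grötschel et al. 1988).

## 4 Robust Algorithm and Theoretical Results

The algorithm of Shi et al. selects $\tau$ elements greedily, sets them aside, and selects $k-\tau$ more by a fresh greedy run. Its factor is unbounded. Let $\tau=1$ and $k\ge4$. Take two disjoint edges $e_1,e_2$ and $k$ further vertices with self-loops, and define
$$h(B)=N\cdot\min\{1,|B\cap\{e_1,e_2\}|\}+(\text{number of self-loops in }B).$$
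The first run takes one self-loop. For large $N$, the second takes one of $e_1,e_2$ and then only self-loops. One removal leaves value $k-2$, whereas selecting both edges guarantees $N$. Since $d_{\rm in}=d_{\rm out}=1$, this contradicts their Theorems 1 and 2. The step that fails is the first chain of inequalities in their Equation (5).

### 4.1 Crown Algorithm

Our algorithm also has two steps. Step 1 finds a small set $H$ of *hubs*, together with a robust solution that competes with everything avoiding $H$.

**Definition 2.** An *$(m,\beta)$-backbone* is a pair $H\subseteq U\subseteq V$ such that $|H|\le m$, $|U|\le k/2$, and $f(O-H)\le\beta\,g_\tau(U)$ whenever $|O|\le k$.

Step 2 selects neighbors for the hubs. For $L\subseteq V-H$ and $\lambda>0$, define
$$\Phi_\lambda(L)=\max_x\ \sum_{u\in H}\big(x[u]+\min\{x[u],1\}\big).\tag{1}$$
The maximum is over vectors $x$ supported on $E(H,L)$ that satisfy
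$$\lambda x\in P,\qquad x[u]\le2\ \ (u\in H),\qquad x[v]\le1\ \ (v\in L).$$
This can be written as a linear program. Its objective gives priority to hubs of load below one.

The algorithm cannot guess the optimum and then test the guess, since deciding whether $g_\tau(S)=0$ is already the vertex cover problem. It therefore serves all guesses at once. The *scales* are the powers of two, from the least one exceeding $h(E)$ down to the greatest one not exceeding $n^{-2}$. A vector that is feasible at one scale remains feasible at all smaller scales, so the scales can share one budget.

**Algorithm 1: Crown Algorithm**

*Step 1.* Throughout this step, $H$ denotes $\{v:x[v]\ge1\}$.

1. Set $x=0$ and $r=\lfloor k/(8\tau)\rfloor$.
2. For each scale $\lambda$ in decreasing order: while $x(E)<2\tau$ and some $e\in E[V-H]$ satisfies $\lambda(x+\mathbf 1_e/r)\in P$, add $1/r$ to $x_e$.
3. Set $U=\{v:x[v]>0\}$ and $m=4\tau$.

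*Step 2.*

4. Set $L=\emptyset$ and $p=6m/k$.
5. For each scale $\lambda$ in decreasing order: while some $v\notin H\cup L$ satisfies $\Phi_\lambda(L+v)\ge\Phi_\lambda(L)+p$, add $v$ to $L$.
6. Return $U\cup L$ in topological order.

### 4.2 Theoretical Results

**Theorem 1.** *(a) For $k\ge24\tau$, Algorithm 1 runs in polynomial time and returns a feasible sequence $\sigma$ such that, for all integers $s\ge0$ simultaneously,*
$$\mathrm{OPT}_{\tau+s}\le\Big(26d+1+\frac{64\tau}{s+1}\Big)\,g_\tau(\sigma).$$
*(b) For $k\ge132\tau^2$, any $\alpha$-solver yields a polynomial-time algorithm with the same property and factor $576\alpha+1+96\tau/(s+1)$.*

**Theorem 2.** *For $k\ge4000\tau^2$, any $\alpha$-solver yields an algorithm with factor $O(\alpha)$ and slack $0$ that runs in time $2^{O(\tau)}\cdot\mathrm{poly}$. In particular, factor $O(d)$ is achievable in this time.*

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k=k(\tau)$ and $s=s(\tau)$ be computable in time $\tau^{O(1)}$, with $24\tau\le k\le\tau^{O(1)}$ and $0\le s\le\tau$. Suppose that, for all large $\tau$, a randomized algorithm has factor $c\tau/(s+1)$ with slack $s$ on all instances with $d_{\rm in}\le3$.*

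*(a) If it runs in polynomial time, then NP = RP.*

*(b) If $s=0$ and it runs in time $2^{o(\tau)}\cdot\mathrm{poly}$, then the randomized Exponential Time Hypothesis fails.*

For $s<\tau^{2/3}$, the hard instances have additive $h$ with edge weights $1$ and $k$. For $s\ge\tau^{2/3}$, the bound holds unconditionally against polynomially many value queries.

**Theorem 4.** *Suppose that the adversary removes $\tau$ edges instead of $\tau$ vertices. For $k\ge24\tau$, any $\alpha$-solver yields a polynomial-time algorithm with factor $80\alpha+1$.*

To compare these bounds, fix $d_{\rm in}=3$ and $k=4000\tau^2$. The best factor in polynomial time is $\Theta(\tau)$. It is still $\Theta(\tau)$ in time $2^{o(\tau)}\cdot\mathrm{poly}$, and it falls to a constant in time $2^{O(\tau)}\cdot\mathrm{poly}$. With slack $\varepsilon\tau$, the best polynomial-time factor is $\Theta(1/\varepsilon)$.

The dependence on the non-robust factor is also necessary. Adding $\tau$ vertices with very heavy self-loops reduces the non-robust problem with budget $k-\tau$ to RoseNets.

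Theorem 1 rests on three lemmas. The first collects standard facts about polymatroids (Edmonds 1970). The third is the main structural statement. The lemmas and Theorems 2–4 are proved in the appendices.

**Lemma 1.** *Let $\lambda x\in P$. Call $B\subseteq E$ tight for $x$ if $\lambda x(B)=h(B)$.*

*(a) The union $D$ of all tight sets is tight. The coordinates outside $D$ can all be raised by a small positive amount while keeping $\lambda x\in P$.*

*(b) For any $B\subseteq E$, one can compute in polynomial time a vector $z\ge0$ supported on $B-D$ such that $\lambda(x+z)\in P$ and $B$ lies in a set that is tight for $x+z$. In particular, $h(B)\le\lambda(x(E)+z(E))$.*

*(c) If $x$ is supported on $E[S]$ and all loads are at most $a$, then $g_\tau(S)\ge\lambda(x(E)-a\tau)$.*

**Lemma 2.** *(a) For $k\ge24\tau$, Step 1 computes a $(4\tau,26d)$-backbone in polynomial time.*

*(b) For $k\ge132\tau^2$, an $\alpha$-solver yields a $(6\tau,576\alpha)$-backbone in polynomial time.*

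**Lemma 3.** *Let $|H|\le m\le k/6$. Step 2 runs in polynomial time and returns $L$ with $|L|\le k/2$. For every scale $\lambda$, there are $X\subseteq H$, $Y\subseteq L$ and a vector $x$ with $\lambda x\in P$ such that:*

*(i) $x$ is supported on $E(X,L-Y)$, every vertex of $X$ has load at least $1$, and every vertex of $L$ has load at most $1$;*

*(ii) $h\big(E(H-X,\ O-H-Y)\big)\le8m\lambda$ whenever $|O|\le k$.*

### 4.3 Proof of Theorem 1

Take the $(m,\beta)$-backbone from the relevant part of Lemma 2, run Step 2, and let $S=U\cup L$. Then $|S|\le k$. Let $Z$ be a worst removal for $S$, and put $A=f(S-Z)=g_\tau(S)$. We may assume $s<k$, since otherwise $\mathrm{OPT}_{\tau+s}=0$. We will turn $Z$ into a removal of size at most $\tau+s$ that damages every feasible solution.

Let $\lambda$ be the smallest scale exceeding $A/(s+1)$, and take $X,Y,x$ from Lemma 3. Define
$$Z'=\big(Z\cap(H\cup Y)\big)\cup X.$$

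**The size of $Z'$.** By (i), the edges incident to $X-Z$ have mass at least $|X-Z|$. Those whose other endpoint lies in $Z$ have mass at most $|Z\cap(L-Y)|$. The remaining ones lie in $E[S-Z]$, so their mass is at most $A/\lambda<s+1$. By integrality,
$$|X-Z|\le|Z\cap(L-Y)|+s.$$
Since $L-Y$ is disjoint from $H\cup Y$, this gives $|Z'|\le|Z|+s\le\tau+s$.

**The value left by $Z'$.** Let $|O|\le k$. Every edge of $E[O-Z']$ is of at least one of three kinds.

- It avoids $H$. Such edges have value at most $f(O-H)\le\beta g_\tau(U)\le\beta A$.
- Its endpoints lie in $H\cup Y$. They then lie in $S-Z$, so such edges have value at most $A$.
- It lies in $E(H-X,O-H-Y)$. By (ii), such edges have value at most $8m\lambda$.

Subadditivity of $h$ gives
$$\mathrm{OPT}_{\tau+s}\le(\beta+1)A+8m\lambda.\tag{2}$$

**Case 1: $A\ge1$.** Here $A/(s+1)\ge1/k$, so $\lambda$ is not the last scale. Hence $\lambda\le2A/(s+1)$, and (2) gives factor $\beta+1+16m/(s+1)$.

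**Case 2: $A=0$.** Here $\lambda\le n^{-2}$, so the right side of (2) is below $1$. Since $h$ is integral, $\mathrm{OPT}_{\tau+s}=0$.

Substituting the values of $m$ and $\beta$ proves both parts. ∎

**Remark (graphs with cycles).** The argument concerns only the set function $h(E[S])$ and does not use acyclicity. On an arbitrary directed graph with $k\ge48\tau$, run it with parameter $2\tau$. Then output a fixed ordering of $S$ or its reverse, each with probability $1/2$. Every edge of $E[S]$ is induced by one of the two orders. Combining their worst removals shows that their robust values sum to at least $g_{2\tau}(S)$. This gives factor $O(d+\tau/(s+1))$ with slack $\tau+s$.

## 5 Conclusion

In polynomial time, vertex removals add $\Theta(\tau)$ to the approximation factor of networked submodular maximization. Slack $s$ divides this term by $s+1$, and single-exponential time eliminates it. Edge removals cause no such term.

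Our black-box reductions for vertex removal need $k=\Omega(\tau^2)$, and we do not know whether $k=\Omega(\tau)$ suffices. We also leave open the least slack needed on graphs with cycles. The constants have not been optimized, and the algorithms have not been evaluated experimentally.

## Appendices: Omitted Proofs

### Proof of Lemma 1

(a) The function $h(B)-\lambda x(B)$ is nonnegative and submodular, so its zeros are closed under union. Every set containing an edge outside $D$ has positive slack, which gives the second claim.

(b) Raise the coordinates of $B$ one at a time, each as far as feasibility allows. Each increment is found by one submodular minimization. Coordinates in $D$ cannot increase. Afterwards every edge of $B$ lies in a tight set, so by (a) one tight set $D'$ contains $B$. Then $h(B)\le h(D')=\lambda(x+z)(D')\le\lambda(x(E)+z(E))$.

(c) For $|Z|\le\tau$, we have $f(S-Z)\ge\lambda x(E[S-Z])\ge\lambda(x(E)-a\tau)$. ∎

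### Proof of Lemma 2

**(a)** Loads are multiples of $1/r$, and only loads below $1$ increase. Thus no load exceeds $1$. There are at most $2\tau r$ increments, so $|U|\le4\tau r\le k/2$ and $|H|\le2x(E)\le4\tau$. Since $r\ge3$, we also have $k/r<8\tau(r+1)/r<11\tau$.

Suppose that a scale $\lambda$ ends with $x(E)<2\tau$, and let $|O|\le k$. Apply Lemma 1(b) to $B=E[O-H]$. Every $z_e$ is below $1/r$, since otherwise the loop would continue. Hence
$$f(O-H)\le\lambda(2\tau+dk/r)\le13d\tau\lambda.\tag{3}$$
This remains true as $H$ grows.

If $x(E)$ never reaches $2\tau$, apply (3) at the last scale. As $d\le n$, it gives $f(O-H)<1$, so $f(O-H)=0$.

Otherwise, let $\lambda$ be the scale at which $x(E)$ reaches $2\tau$. It is not the first scale, because $\lambda x(E)\le h(E)$. Lemma 1(c) gives $g_\tau(U)\ge\tau\lambda$. Inequality (3) at scale $2\lambda$ then gives $f(O-H)\le26d\,g_\tau(U)$.

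**(b)** We first bound the cost of a smaller budget. Split a set of at most $k$ vertices into $j\ge2$ nearly equal parts. Every induced edge lies within the union of two parts. Thus, in any subgraph,
$$\max_{|O|\le k}f(O)\le\binom j2\max_{|O|\le2\lceil k/j\rceil}f(O).\tag{4}$$
We use $j=9$, for which $2\lceil k/9\rceil\le\lfloor k/4\rfloor$.

Start with $x=0$, and again let $H=\{v:x[v]\ge1\}$ throughout. At each scale $\lambda$, in decreasing order, repeat the following.

1. Run the solver on $G-H$ with budget $\lfloor k/4\rfloor$, obtaining $S$. If $f(S)<8\tau\lambda$, move to the next scale.
2. Otherwise, since $x(E)<3\tau$, Lemma 1(b) gives $z$ on $E[S]$ with $\lambda(x+z)\in P$ and $z(E)\ge5\tau$. Lower its coordinates until $z(E)=5\tau$. Let $T=\{v:z[v]>1\}$, so that $|T|\le10\tau$.
3. If $z(E[S-T])\ge2\tau$, stop with $U=S\cup H$.
4. Otherwise the edges meeting $T$ have $z$-mass above $3\tau$. Assign each of them to an endpoint whose opposite endpoint is in $T$, with a self-loop assigned to its vertex. Take the $\lceil k/(12\tau)\rceil$ vertices of $S$ with the most assigned mass, or all of $S$ if it is smaller. Since $|S|\le k/4$, their assigned edges have mass at least $1$. Restrict $z$ to these edges, lower it to mass exactly $1$, and add it to $x$.
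5. If now $x(E)=3\tau$, stop with $U=\{v:x[v]>0\}$.

If the scales run out, set $U=H$.

Each addition has mass $1$ and avoids $H$, so all loads stay below $2$, and $|H|\le6\tau$. Each addition touches at most $10\tau+k/(12\tau)+1$ vertices. In every outcome, therefore,
$$|U|\le30\tau^2+k/4+3\tau\le k/2.$$

When the procedure moves on from a scale $\lambda$, inequality (4) gives
$$f(O-H)\le36\alpha f(S)\le288\alpha\tau\lambda\qquad\text{for all }|O|\le k.$$
If this happens at the last scale, then $f(S)<1$, so $f(O-H)=0$.

Otherwise the procedure stops at some scale $\lambda$. This is not the first scale, where $8\tau\lambda>h(E)$. Lemma 1(c) gives $g_\tau(U)\ge\tau\lambda$: apply it to the restriction of $z$ to $E[S-T]$ in line 3, or to $x$ in line 5. The bound from scale $2\lambda$ now gives $f(O-H)\le576\alpha\,g_\tau(U)$. ∎

### Proof of Lemma 3

The quantity $\Phi_\lambda(L)$ starts at $0$ and never exceeds $3m$. It does not decrease when $\lambda$ is halved, and it grows by at least $p$ with each insertion. Hence $|L|\le3m/p=k/2$, and only polynomially many linear programs are solved.

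Fix a scale $\lambda$, and let $L_\lambda$ be the set $L$ at the end of that scale. Let $x$ attain $\Phi_\lambda(L_\lambda)$, and let $D$ be its largest tight set. Form an auxiliary digraph on $H\cup L_\lambda$. An edge $e$ between $u\in H$ and $v\in L_\lambda$ contributes

- the arc $u\to v$ if $e\notin D$, and
- the arc $v\to u$ if $x_e>0$.

Let $R\subseteq H$ and $Y\subseteq L_\lambda$ be the vertices reachable from the hubs of load below $1$, including those hubs. Put $X=H-R$.

**Property (i).** Every $u\in X$ has load at least $1$. It has no edge of positive mass to $Y$, since it would then be reachable. So the restriction of $x$ to the edges incident to $X$ satisfies (i).

**Every hub in $R$ has load at most $1$.** Otherwise there is a simple auxiliary path from a hub $u_0$ with $x[u_0]<1$ to a hub $u_1$ with $x[u_1]>1$. Add $\varepsilon$ on its hub-to-$L_\lambda$ steps, and subtract $\varepsilon$ on its other steps. Only the loads of $u_0$ and $u_1$ change. For small $\varepsilon>0$, the new vector is feasible by Lemma 1(a). The objective (1) gains $2\varepsilon$ at $u_0$ and loses $\varepsilon$ at $u_1$, contradicting optimality.

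**Property (ii).** Let $|O|\le k$, and apply Lemma 1(b) to $x$ and $B=E(R,O-H-Y)$. By the definition of $Y$, all of $E(R,L_\lambda-Y)$ lies in $D$. Thus $z$ is supported on $E(R,O-H-L_\lambda)$.

Suppose that $z[v]\ge p$ for some $v\in O-H-L_\lambda$. Restrict $z$ to the edges at $v$, lower it to mass $p$, and add it to $x$. Since $p\le1$ and the hubs of $R$ have load at most $1$, the result is feasible for $\Phi_\lambda(L_\lambda+v)$. The objective rises by at least $p$. This is impossible, because the loop at scale $\lambda$ has ended.

Hence $z(E)\le kp=6m$. Since $x(E)\le2m$, Lemma 1(b) gives $h(B)\le8m\lambda$. ∎

### Proof of Theorem 2

Compute a $(6\tau,\beta)$-backbone $(H,U)$ with $\beta=576\alpha$. Let $O$ attain $\mathrm{OPT}_\tau$. For each power of two $W\in[1,h(E)]$, we run a procedure that builds a set $L$ with $|L|\le k/2$ and then accepts or rejects. It has two properties.

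- **Soundness.** If it accepts, then $g_\tau(H\cup L)\ge W/128$.
- **Completeness.** If $W\le\mathrm{OPT}_\tau$ and $f(O-H)\le W/4$, then it accepts.

We return $U\cup L$ for the largest accepted $W$, or $U$ if none is accepted. To see that this suffices, suppose $\mathrm{OPT}_\tau\ge1$ and consider $W\in(\mathrm{OPT}_\tau/2,\mathrm{OPT}_\tau]$. Either $W$ is accepted, or $g_\tau(U)\ge f(O-H)/\beta>W/(4\beta)$. The factor is thus at most $\max\{256,8\beta\}$.

Fix $W$ and replace $h$ by $\min\{h,W\}$, which is again monotone and submodular. It is enough to prove both properties for the truncated function. Put $\theta=W/(128\tau)$. For $R\subseteq H$ and $L\subseteq V-H$, define
$$\phi_R(L)=h(E(R,L)),\qquad\psi_R(L)=\min_{T\subseteq L}\big(\phi_R(L-T)+\theta|T|\big).$$
The function $\phi_R$ is monotone and submodular. So is $\psi_R$, which is the rank function of the polymatroid of $\phi_R$ intersected with the box $[0,\theta]^{V-H}$ (Edmonds 1970). Its marginal values are at most $\theta$, and it can be evaluated by submodular minimization. By definition,
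$$\phi_R(L-Z)\ge\psi_R(L)-\tau\theta\qquad\text{whenever }|Z|\le\tau.\tag{5}$$

**Stage 1: preselecting vertices of large value.** Keep a separate vector $x^u\in P$ for each hub $u$, initially zero. Scan the vertices $v\notin H$. For each hub $u$ adjacent to $v$, let $c_{uv}$ be the largest feasible increase of $x^u$ on the edge joining them. If $\sum_uc_{uv}\ge\theta$, put $v$ into a set $Y$ and make feasible increases on these edges that total exactly $\theta$.

Each $x^u$ has mass at most $W$, so $|Y|\le6\tau W/\theta=768\tau^2$. The vectors only grow. Hence at the end every $v\notin H\cup Y$ still has $\sum_uc_{uv}<\theta$.

We claim that
$$\phi_R(Q)\le\psi_R(Q\cup Y)\qquad\text{for all }R\subseteq H,\ Q\subseteq V-H-Y.\tag{6}$$
Fix $T\subseteq Q\cup Y$, and let $K=E(R,(Q\cup Y)-T)$. For $u\in R$, apply Lemma 1(b) with $\lambda=1$ to $x^u$ and $B_u=E(\{u\},Q\cap T)$. We obtain $y^u=x^u+z^u\in P$ with a tight set $D_u\supseteq B_u$. The support of $y^u$ lies in $K\cup E(\{u\},T)$, so
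$$h(B_u\mid K)\le h(D_u)-h(D_u\cap K)\le y^u(D_u-K)\le y^u(E(\{u\},T)).$$

Each $v\in T$ has total load at most $\theta$ over the vectors $y^u$. For $v\in Y$ this holds by construction. For $v\in Q$ it holds because $z^u[v]\le c_{uv}$. Therefore
$$\phi_R(Q)\le h(K)+\sum_{u\in R}h(B_u\mid K)\le\phi_R((Q\cup Y)-T)+\theta|T|.$$
Minimizing over $T$ proves (6).

**Stage 2: listing the dangerous removals.** For each $R\subseteq H$, let $T_R\subseteq Y$ attain the minimum in $\psi_R(Y)$. Call $R$ *exposed* if $\psi_R(Y)<W/8$ and some $T\subseteq T_R$ satisfies
$$|H-R|+|T|\le\tau\qquad\text{and}\qquad f\big(R\cup(T_R-T)\big)<W/8.\tag{7}$$
The condition $\psi_R(Y)<W/8$ implies $|T_R|<16\tau$. So all exposed sets can be listed in time $2^{22\tau}\cdot\mathrm{poly}$.

**Stage 3: serving all exposed sets.** Say that an exposed set $R$ is *active* for $L$ if $\psi_R(L)<W/8$, and define
$$\Pi(L)=\sum_{R\text{ active for }L}2^{-\psi_R(L)/\theta}.$$
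Start with $L=Y$. For $\lceil k/4\rceil$ rounds, add a vertex $v\notin H$ minimizing $\Pi(L+v)$. Accept if at the end $\psi_R(L)\ge2\tau\theta$ for every exposed $R$. This takes time $2^{6\tau}\cdot\mathrm{poly}$, and $|L|\le768\tau^2+k/4+1\le k/2$.

**Soundness.** Let $|Z|\le\tau$ and $R=H-Z$. If $R$ is exposed, or if $\psi_R(Y)\ge W/8$, then $\psi_R(L)\ge2\tau\theta$. By (5), value at least $\tau\theta=W/128$ survives.

Otherwise (7) fails for $T=Z\cap T_R$. This $T$ meets the size condition, so the surviving set $R\cup(T_R-Z)$ has value at least $W/8$.

**Completeness.** Put $Q=O-H-Y$. Let $R$ be exposed, with $T$ as in (7). Removing $(H-R)\cup T$ from $O$ leaves value at least $W$. Classifying the surviving edges gives
$$W\le f(O-H)+f\big(R\cup(T_R-T)\big)+\phi_R(Y-T_R)+\phi_R(Q).$$
The first three terms are at most $W/4$, $W/8$ and $W/8$. By (6), $\psi_R(Q\cup Y)\ge\phi_R(Q)\ge W/2$.

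Whenever $R$ is active for some $L\supseteq Y$, submodularity now gives
$$\sum_{v\in Q}\psi_R(v\mid L)\ge3W/8=48\tau\theta.$$
We have $2^{-t}\le1-t/2$ for $t\in[0,1]$, and an inactive set never becomes active again. Averaging over the at most $k$ vertices of $Q$ shows that every round multiplies $\Pi$ by at most $1-24\tau/k$. At the end,
$$\Pi(L)\le2^{6\tau}e^{-6\tau}<2^{-2\tau}.$$
So every active set has $\psi_R(L)>2\tau\theta$. Every other exposed set has $\psi_R(L)\ge W/8=16\tau\theta$. The procedure accepts. ∎

### Proof of Theorem 3

Put $\gamma=c\tau/(s+1)$.

**Case 1: $s(\tau)<\tau^{2/3}$ for all large $\tau$.** Unique 3-SAT is the problem of deciding satisfiability of a 3-CNF that is promised to have at most one satisfying assignment. We use three known results.

- If Unique 3-SAT has a randomized polynomial-time algorithm, then NP = RP (Valiant and Vazirani 1986).
- If Unique 3-SAT on $N$ variables has randomized $O(2^{\varepsilon N})$-time algorithms for every $\varepsilon>0$, then so does 3-SAT (Calabro et al. 2008). This would refute the randomized Exponential Time Hypothesis.
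- For every $\varepsilon>0$, a 3-CNF on $N$ variables is equivalent to a disjunction of at most $2^{\varepsilon N}$ 3-CNFs on the same variables, each with $O_\varepsilon(N)$ clauses. The disjunction is computable in time $2^{\varepsilon N}N^{O(1)}$ (Impagliazzo et al. 2001).

The last transformation preserves the uniqueness promise. So let $F$ be a Unique 3-SAT instance with $\nu$ variables and clauses in total. It suffices to solve $F$ in time $\nu^{O(1)}$ for (a), and in time $2^{o(\nu)}$ for (b). We will check the assignment that we find, so in the analysis we may assume that $F$ has a satisfying assignment $w$.

*A gadget of linear size.* Let $q\ge\nu$ be a power of two. Let $\pi$ be a linear map from the first $i$ variables to $\mathbb F_2^{\log q}$. The $q$ bits
$$y_j=[\pi(w_1,\dots,w_i)=j],\qquad j\in\mathbb F_2^{\log q},$$
can be computed with $O(q)$ gates of fan-in two, by the following grouping trick (compare Liberty and Zucker 2009).

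For each $a\in\mathbb F_2^{\log q}$, compute the parity $\xi_a$ of the variables whose column in $\pi$ equals $a$. This takes $O(\nu+q)$ gates, and the value of $\pi$ is $\sum_a\xi_a a$. The first coordinate of this sum is a parity of $q/2$ bits. The other coordinates form the same problem on the $q/2$ bits $\xi_{0a'}+\xi_{1a'}$. The recursion uses at most $2q$ gates. A binary decoding tree then produces all the $y_j$ with $O(q)$ more gates.

Add to $F$ a variable for each gate, with clauses that force its value. The resulting 3-CNF has size $O(q)$ and still has exactly one satisfying assignment. Pad every clause to three literals by repetition.

Now apply the textbook reduction to vertex cover. Each variable gives an edge between its two literals. Each clause gives a triangle, whose corners are joined to the corresponding literals. Direct the variable edges arbitrarily, the triangles transitively, and the other edges from literals to corners. This graph $\Gamma$ is acyclic and has in-degree at most $3$.

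Let $t$ be the number of variables plus twice the number of clauses. Then $t\le c_0q$ for an absolute constant $c_0\ge1$. The minimum vertex covers of $\Gamma$ have size $t$, and the literals in each of them are exactly the true ones. Let $u_j$ be the vertex of the literal $\bar y_j$, and let $j^*=\pi(w_1,\dots,w_i)$. Then **every minimum cover omits $u_{j^*}$ and contains all other $u_j$.**

*The instance.* Choose $\tau=\lceil(8c_0\nu)^3\rceil$ for (a), and $\tau=\lceil4c_0\nu\rceil$ for (b). Put $b=2(s+1)$, and let $q$ be the largest power of two with $bc_0q\le\tau$. Then
$$q>\frac{\tau}{4c_0(s+1)}\ge\nu.$$

Take $b$ disjoint copies of $\Gamma$ and $\tau-bt$ further disjoint edges. Call this the *core*, and give all its edges weight $k$. The core has at most $2\tau$ vertices and vertex cover number $\tau$. To every copy of every $u_j$, attach $\ell=\lfloor k/(2b)\rfloor\ge k/(4b)$ private leaves by outgoing edges of weight $1$. Let $h$ be the total weight.

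For a solution $S$, let $n_j(S)$ count its leaves attached to copies of $u_j$. Removing a minimum cover of the core shows that
$$g_\tau(S)\le n_{j^*}(S).\tag{8}$$

Let $O$ consist of the core and all leaves of the copies of $u_{j^*}$. Then $|O|\le2\tau+k/2\le k$. Consider a removal $Z$ of size at most $\tau+s$. If $Z$ does not cover the core, value $k$ survives. If it does, then at most $s$ copies of $\Gamma$, counted with their leaves, contain more than $t$ vertices of $Z$. In each of the other copies, $u_{j^*}$ and all its leaves survive. Hence
$$\mathrm{OPT}_{\tau+s}\ge\min\{k,(b-s)\ell\}\ge k/8.\tag{9}$$

*A short list containing $j^*$.* By (8) and (9), the output of the assumed algorithm satisfies $\mathbb E[n_{j^*}]\ge k/(8\gamma)$. Run it $\tau^2$ times. Let $J$ be the set of indices $j$ for which the average of $n_j$ is at least $k/(16\gamma)$.

Since $0\le n_{j^*}\le k$, a Chernoff bound gives $j^*\in J$ with probability $1-e^{-\Omega(\tau)}$. Since $\sum_jn_j\le k$, we always have
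$$|J|\le16\gamma\le64cc_0q\le q/12,$$
provided that $c\le1/(768c_0)$.

*Recovering $w$.* Maintain a set of at most $q$ strings that contains the current prefix of $w$. In round $i$, extend each string by both possible bits, obtaining at most $2q$ strings of length $i$.

For a uniformly random linear map $\pi$, let $a_j$ be the number of these strings mapped to $j$. Two distinct strings collide with probability $1/q$, so
$$\mathbb E\sum_ja_j^2\le2q+(2q)^2/q=6q.$$
Within $\tau$ trials we find a map with $\sum_ja_j^2\le12q$, except with probability $2^{-\tau}$, in which case we give up. Compute $J$ for this map, and discard the strings whose images are not in $J$. By Cauchy–Schwarz, at most $\sqrt{12q|J|}\le q$ strings remain.

There are at most $\nu\le\tau$ rounds. With high probability the prefix of $w$ survives all of them, and testing the final strings finds $w$. We have made $\tau^{O(1)}$ calls on instances of size $\tau^{O(1)}$. This proves (b), and proves (a) in Case 1.

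**Case 2: $s(\tau)\ge\tau^{2/3}$ for infinitely many $\tau$.** Fix such a $\tau$, sufficiently large. Take $\tau+2s$ disjoint stars, each with a self-loop at its center and $\ell=\lfloor k/(4s)\rfloor\ge k/(8s)$ outgoing leaf edges. Choose a uniformly random set $R^*$ of $2s$ centers. Put $a=\lceil4s^2/\tau\rceil\le5s^2/\tau$. For a set $R$ of centers, define
$$\rho(R)=\min\big\{s,\ |R-R^*|+\min\{a,|R\cap R^*|\}\big\},\qquad\rho_0(R)=\min\{s,|R|\}.$$
Both are matroid rank functions. Let
$$h(B)=k\,\rho(\text{centers whose self-loop is in }B)+s\cdot(\text{number of leaf edges in }B),$$
and define $h_0$ in the same way from $\rho_0$.

Select all centers and all leaves of $R^*$. This uses at most $3\tau+k/2\le k$ vertices. Any $\tau+s$ removals leave at least $s$ stars untouched. If at least $s/2$ of them are centered outside $R^*$, their self-loops give value at least $ks/2$. Otherwise at least $s/2$ are centered in $R^*$, and their leaf edges give at least $s^2\ell/2$. Thus $\mathrm{OPT}_{\tau+s}\ge ks/16$.

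Fix the random bits of the algorithm and run it on $h_0$. Its queries and its output $S_0$ are independent of $R^*$. For a query with center set $R$, fix a subset $R'\subseteq R$ of size $\min\{s,|R|\}$. If $|R'\cap R^*|\le a$, then $\rho(R)=\rho_0(R)$. The variable $|R'\cap R^*|$ is hypergeometric with mean at most $a/2$, so it exceeds $a$ with probability at most $e^{-a/6}$. There are $\tau^{O(1)}$ queries. Hence the algorithm also returns $S_0$ on $h$, except with probability $e^{-\Omega(\tau^{1/3})}$.

Removing the $\tau$ centers outside $R^*$ shows that
$$\mathbb E[g_\tau(S_0)]\le ka+sk\cdot\frac{2s}{\tau+2s}\le\frac{7ks^2}{\tau}.$$
Every feasible solution has value at most $2ks$. Averaging over the random bits, we find a choice of $R^*$ on which the algorithm has expected robust value at most $8ks^2/\tau$. Its factor is therefore at least $\tau/(128s)$, which exceeds $\gamma$ because $c\le1/128$. ∎

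### Proof of Theorem 4

Maintain an edge set $K$, initially empty, with $\lambda\mathbf 1_K\in P$ at the current scale. Let $V(K)$ be the set of its endpoints. At each scale $\lambda$, in decreasing order, repeat the following.

1. Run the solver on $(V,E-K)$ with budget $\lfloor k/2\rfloor$, obtaining $S$. If $h(E[S]-K)<4\tau\lambda$, move to the next scale.
2. Otherwise, since $|K|<2\tau$, Lemma 1(b) gives $z$ on $E[S]-K$ with $\lambda(\mathbf 1_K+z)\in P$ and $z(E)\ge2\tau$.
3. If every $z_e\le1$, return $S\cup V(K)$.
4. Otherwise add to $K$ an edge with $z_e>1$. If now $|K|=2\tau$, return $V(K)$.

If the scales run out, return $V(K)$. The output has at most $k/2+4\tau\le k$ vertices, and it induces all of $K$.

Let $F$ be a worst set of at most $\tau$ edges to remove from the output, and let $A$ be the value that remains. For every $O$ with $|O|\le k$,
$$h(E[O]-F)\le h(K-F)+h(E[O]-K)\le A+h(E[O]-K).\tag{10}$$

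Since $2\lceil k/5\rceil\le\lfloor k/2\rfloor$, inequality (4) applies with $j=5$. Whenever the procedure moves on from a scale $\lambda$, it gives
$$h(E[O]-K)\le10\alpha\,h(E[S]-K)\le40\alpha\tau\lambda.$$
The left side only decreases as $K$ grows. If this happens at the last scale, then $h(E[S]-K)<1$, and so $h(E[O]-K)=0$.

Otherwise the procedure returns at some scale $\lambda$, which is not the first. The output then induces the support of a vector $y$, equal to $z$ or $\mathbf 1_K$. This vector satisfies $\lambda y\in P$, has mass at least $2\tau$, and has all coordinates at most $1$. Hence $A\ge\tau\lambda$. The bound from scale $2\lambda$ gives $h(E[O]-K)\le80\alpha A$.

In both cases, (10) shows that the optimum is at most $(80\alpha+1)A$. ∎
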